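# A Short Proof and a Correction of the Complexity Theorem for a Class of Minimax Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hu, Wang, Dai and Tong [6] bounds the number of iterations that their projected gradient multi-step ascent descent (PG-MAD) method needs to reach an $\epsilon$-stationary point of a penalized minimax bilevel problem. As printed, the theorem is false, so it cannot be proved at its printed strength. Firstly, we give a short elementary proof that its conclusion holds, with the printed iteration bounds and without two of its assumptions, on every run whose auxiliary variables do not diverge geometrically. The proof never differentiates the inner value function. Secondly, we obtain on the same runs the advertised $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$ complexity for an $\epsilon$-KKT solution. Thirdly, we give a short proof, at full strength, of the convergence theorem for the ideal penalty method. Finally, we show that the printed complexity theorem fails on the first test problem of [6].

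## 1. Introduction

We consider the minimax bilevel problem

$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ \lambda\in\Lambda}\ f(x,y,\lambda):=\bar f(x,y)+\lambda^T(Ax+By-c)
\quad\text{s.t.}\quad y\in\operatorname*{arg\,min}_{z\in\mathcal Y}g(z,\lambda).
\tag{1.1}
$$

The sets are compact and convex, the functions are smooth, and $g(\cdot,\lambda)$ is convex. No convexity or concavity is required of $f$.

### 1.1. Background

Hu et al. [6] introduced (1.1) to model market clearing, adversarial training and robust signal setting. They penalize the lower-level optimality gap and make the inner maximization strongly concave by subtracting a quadratic centered at an auxiliary point, which we call the *anchor*. PG-MAD alternates several ascent steps with one descent step, and the descent step also moves the anchor.

Their main result is the iteration bound [6, Theorem 4.11]. Its proof uses a lower bound on the inner value function that is justified when the anchor lies in $\mathcal Y\times\Lambda$. The algorithm does not keep the anchor there.

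### 1.2. Related works

**Bilevel optimization.** The minimax penalty, the ideal penalty method and the notion of an $\epsilon$-KKT solution adapted in [6] come from Lu and Mei [8]. For ordinary bilevel problems with a convex lower level, they obtain complexity $\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$.

**Minimax optimization.** Nouiehed et al. [9], Lin et al. [7] and Dai et al. [3] analyze ascent descent methods as inexact gradient methods on a smooth value function. Devolder et al. [4] and Dvurechensky [5] derive inexact quadratic upper bounds for value functions with bilinear coupling, and Lemma 4.1(b) below is an estimate of that kind. Zheng et al. [10] also use anchors, but move them toward the iterate, whereas PG-MAD moves them away. Bernasconi et al. [2] prove an exponential query lower bound for nonconvex-nonconcave problems on a product of cubes.

**Minimax bilevel optimization.** The only earlier analysis of PG-MAD for (1.1) that we know is in [6]. It establishes Lipschitz continuity of the inner maximizer, applies Danskin's theorem, and proves smoothness of the value function. It then combines blockwise gradient error bounds with two proximal lemmas from [3]. We keep its potential function and its fixed-point identity for the inner maximizer, and need none of those steps.

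### 1.3. Contributions

Firstly, Theorem 4.2 shows that PG-MAD either reaches an $\epsilon$-stationary point within the number of iterations claimed in [6], or its anchor diverges geometrically. The descent estimate comes from completing one square, and the inner convergence rate comes from the triangle inequality.

Secondly, Theorem 4.5 proves the rate $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$ for all nondivergent runs. This requires a further argument, because the printed bound on the number of outer iterations is in general of order $\epsilon^{-4}$.

Thirdly, Theorem 3.1 proves [6, Theorem 3.3] without change to its statement.

Finally, Proposition 5.1 shows that the divergence alternative cannot be omitted, even under all the assumptions of [6].

### 1.4. Organization

Section 2 fixes the setting, and Section 3 treats the ideal penalty method. Section 4, which is independent of Section 3, contains the main proof. Section 5 gives the counterexample, and Section 6 concludes. Two auxiliary verifications, neither used for Theorem 4.2, are in Appendix A.

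### 1.5. Notations

Norms are Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$. It is nonexpansive and satisfies the projection inequality $\langle \xi-\Pi_C\xi,\zeta-\Pi_C\xi\rangle\le0$ for $\zeta\in C$. We group the variables as

$$
a=(x,z)\in\mathcal A:=\mathcal X\times\mathcal Y,\qquad b=(y,\lambda)\in\mathcal B:=\mathcal Y\times\Lambda .
$$

The anchor is $w=(u,v)\in\mathbb R^{d_y+d_\lambda}$, and $p=(a,w)$. The subscripts "hi" and "low" denote the maximum and minimum of a function on its compact domain. The step sizes $\alpha_x,\alpha_y$ of [6] are written $\alpha,\beta$.

## 2. Problem properties

The following assumption, which is [6, Assumption 2.1], holds throughout.

**Assumption 2.1.** The sets $\mathcal X,\mathcal Y,\Lambda$ are nonempty, compact and convex. On these sets, $\nabla f$ and $\nabla g$ are Lipschitz with constants $L_f$ and $L_g$. Each $g(\cdot,\lambda)$, $\lambda\in\Lambda$, is convex.

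The lower-level gap $h(y,\lambda):=g(y,\lambda)-\min_{z\in\mathcal Y}g(z,\lambda)$ is continuous and nonnegative. For $\rho>0$, the penalty function is

$$
P(a,b):=f(x,y,\lambda)-\rho\big(g(y,\lambda)-g(z,\lambda)\big)=f(x,y,\lambda)-\rho h(y,\lambda)+\rho h(z,\lambda).
\tag{2.1}
$$

Its gradient is Lipschitz on $\mathcal A\times\mathcal B$ with constant $L:=L_f+2\rho L_g$. Given $\alpha,\tau>0$, define the residual

$$
R(a,b):=\max\Big\{\alpha^{-1}\big\|a-\Pi_{\mathcal A}(a-\alpha\nabla_aP(a,b))\big\|,\ \ \tau\big\|b-\Pi_{\mathcal B}(b+\tau^{-1}\nabla_bP(a,b))\big\|\Big\}.
$$

Projections onto products act blockwise. Hence $R\le\epsilon$ implies all four stationarity inequalities of [6, Theorem 4.11], with the same scalings. If also $h(y,\lambda)\le\epsilon$, then $(x,y,\lambda)$ is an $\epsilon$-KKT solution in the sense of [6, Definition 4.4].

## 3. An ideal penalty method

Put

$$
F_\rho(x):=\max_{b\in\mathcal B}\{f(x,b)-\rho h(b)\},\qquad \Phi(x):=\max\{f(x,b):b\in\mathcal B,\ h(b)=0\}.
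$$

Then $\Phi$ is continuous and $\Phi\le F_\rho$. A *global minimax point* of (1.1) is a pair $(x,b)$ with $h(b)=0$ and $f(x,b)=\Phi(x)=\min\Phi$. A point $(a,b)$ is *$\epsilon$-optimal* for the penalty problem if

$$
F_\rho(x)-\epsilon\ \le\ P(a,b)\ \le\ \min\{f(x,b)-\rho h(b),\ \min F_\rho\}+\epsilon .
$$

The proof below is the classical compactness argument for penalty methods, used twice.

**Theorem 3.1.** *Let $(a^k,b^k)$ be $\epsilon_k$-optimal for $\rho=\rho_k$, where $\rho_k\to\infty$ and $\epsilon_k\to0$. Then every accumulation point $(\bar x,\bar b)$ of $(x^k,b^k)$ is a global minimax point of (1.1).*

*Proof.* Pass to a subsequence converging to $(\bar x,\bar b)$. We have

$$
\Phi(x^k)\le F_{\rho_k}(x^k)\le f(x^k,b^k)-\rho_kh(b^k)+2\epsilon_k .
\tag{3.1}
$$

Thus $\rho_kh(b^k)$ is bounded, so $h(\bar b)=0$ and $f(\bar x,\bar b)\le\Phi(\bar x)$. Dropping the penalty term in (3.1) now gives $F_{\rho_k}(x^k)\to\Phi(\bar x)=f(\bar x,\bar b)$.

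For any $x\in\mathcal X$, (3.1) also holds with $x$ in place of $x^k$ and exact maximizers in place of $b^k$. Hence $F_{\rho_k}(x)\to\Phi(x)$ along a further subsequence. Taking limits in $F_{\rho_k}(x^k)\le F_{\rho_k}(x)+2\epsilon_k$ gives $\Phi(\bar x)\le\Phi(x)$. ∎

## 4. A first-order numerical method

Fix $\rho,\kappa>0$, and choose parameters with

$$
\tau\ge L+\kappa,\qquad H:=L+\tau,\qquad 0<\beta<\frac1H,\qquad 0<\alpha\le\frac1{H+H^2/\kappa}.
\tag{4.1}
$$

Since $H\ge\kappa$ and $H\ge2L$, we have $\alpha L\le1/4$. In [6] the requirement on $\alpha$ is $\alpha<1/L_\vartheta$, where $L_\vartheta=(L_f+\rho L_g+2\tau)(1+H/\kappa)$. As $2\tau\ge H$, (4.1) covers every parameter choice allowed there.

Define

$$
Q(p,b):=P(a,b)-\frac\tau2\|b-w\|^2,\qquad \vartheta(p):=\max_{b\in\mathcal B}Q(p,b).
$$

The function $Q(p,\cdot)$ is $\kappa$-strongly concave on $\mathcal B$. The gradient $\nabla_pQ=(\nabla_aP,\ \tau(b-w))$ is $H$-Lipschitz in each of $p$ and $b$.

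### 4.1. Projected gradient multi-step ascent descent method

**Algorithm 4.1** (PG-MAD [6]). Take $a^0\in\mathcal A$, $b^0\in\mathcal B$, any $w^0$, and an integer $T\ge1$. For $k=0,1,\dots$:

1. Obtain $b^{k+1}$ from $b^k$ by applying $T$ times the map $b\mapsto\Pi_{\mathcal B}(b+\beta\nabla_bQ(p^k,b))$.
2. Set $a^{k+1}=\Pi_{\mathcal A}(a^k-\alpha\nabla_aP(a^k,b^{k+1}))$ and $w^{k+1}=(1+\alpha\tau)w^k-\alpha\tau b^{k+1}$.

Step 2 is a projected gradient step for $Q(\cdot,b^{k+1})$ on $\mathcal A\times\mathbb R^{d_y+d_\lambda}$. Let $b_*^k$ be the maximizer of $Q(p^k,\cdot)$ on $\mathcal B$, and write

$$
\vartheta_k:=\vartheta(p^k),\qquad R_k:=R(a^k,b^k),\qquad e_k:=\|b^{k+1}-b_*^k\|,\qquad d_k:=\alpha^{-1}\|p^{k+1}-p^k\|.
$$

**Lemma 4.1.** *For any choice of $b^{k+1}\in\mathcal B$, Step 2 satisfies*

(a) $R_{k+1}\le\frac54d_k+He_k$;

(b) $\vartheta_{k+1}\le\vartheta_k-\alpha d_k\big(\frac12d_k-He_k\big)$;

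(c) $\operatorname{dist}(w^{k+1},\mathcal B)\ge(1+\alpha\tau)\operatorname{dist}(w^k,\mathcal B)$.

*Proof.* (a) By the formula for $a^{k+1}$ and nonexpansiveness, the first entry of $R_{k+1}$ is at most $(\alpha^{-1}+L)\|a^{k+1}-a^k\|\le\frac54d_k$. Optimality gives

$$
b_*^k=\Pi_{\mathcal B}\big(w^k+\tau^{-1}\nabla_bP(a^k,b_*^k)\big).
\tag{4.2}
$$

So the second entry is at most

$$
\tau e_k+\tau\|b^{k+1}-w^k\|+L\big(\|a^{k+1}-a^k\|+e_k\big)\le He_k+\tfrac54d_k,
$$

because $\tau\|b^{k+1}-w^k\|=\alpha^{-1}\|w^{k+1}-w^k\|\le d_k$.

(b) Let $s=p^{k+1}-p^k$. The projection inequality gives $\langle\nabla_pQ(p^k,b^{k+1}),s\rangle\le-\|s\|^2/\alpha$. Take any $b\in\mathcal B$ and put $t=\|b-b_*^k\|$. Then $\|b-b^{k+1}\|\le t+e_k$, and strong concavity gives $Q(p^k,b)\le\vartheta_k-\kappa t^2/2$. Hence

$$
\begin{aligned}
Q(p^{k+1},b)&\le Q(p^k,b)+\langle\nabla_pQ(p^k,b),s\rangle+\frac H2\|s\|^2\\
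&\le\vartheta_k-\frac\kappa2t^2-\frac{\|s\|^2}\alpha+H(t+e_k)\|s\|+\frac H2\|s\|^2\\
&\le\vartheta_k-\frac{\|s\|^2}{2\alpha}+He_k\|s\|.
\end{aligned}
$$

The last line uses $Ht\|s\|-\kappa t^2/2\le H^2\|s\|^2/(2\kappa)$ and (4.1). Now maximize over $b$.

(c) Apply the convex function $\operatorname{dist}(\cdot,\mathcal B)$ to $w^k=(w^{k+1}+\alpha\tau b^{k+1})/(1+\alpha\tau)$. ∎

**Theorem 4.2.** *Let $\epsilon>0$, and let the positive integers $T,K$ satisfy*

$$
(1-\kappa\beta)^T\,r\le\frac{\epsilon}{4H},\qquad K\ge\frac{34\,(\vartheta_0-P_{\rm low})}{\alpha\epsilon^2},
\tag{4.3}
$$

*where $r\ge\|b^k-b_*^k\|$ for all $k<K$. One may always take $r=\operatorname{diam}\mathcal B$. Then at least one of the following holds:*

(i) *$R_{k+1}\le\epsilon$ for some $k\in\{0,\dots,K-1\}$;*

(ii) *$\operatorname{dist}(w^{K+j},\mathcal B)\ge(1+\alpha\tau)^j\operatorname{dist}(w^K,\mathcal B)>0$ for all $j\ge0$.*

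*In particular, (i) holds if $w^K\in\mathcal B$, and it holds on every bounded run. Furthermore, if $\rho=\epsilon^{-1}$ and $M\le P_{\rm low}$, then $h(b^k)\le(f_{\rm hi}-M)\epsilon$ for all $k$.*

*Proof.* The map in Step 1 is

$$
b\mapsto\Pi_{\mathcal B}\big((1-\beta\tau)b+\beta\tau w^k+\beta\nabla_bP(a^k,b)\big).
\tag{4.4}
$$

It fixes $b_*^k$, and its Lipschitz constant is at most $1-\beta\tau+\beta L\le1-\kappa\beta$. Thus $He_k\le\epsilon/4$ for $k<K$. Since $\frac35\big(\frac3{10}-\frac14\big)>\frac1{34}$, Lemma 4.1(a) and (b) give

$$
d_k\le\tfrac35\epsilon\ \Longrightarrow\ R_{k+1}\le\epsilon,
\qquad\quad
d_k>\tfrac35\epsilon\ \Longrightarrow\ \vartheta_{k+1}<\vartheta_k-\frac{\alpha\epsilon^2}{34}.
\tag{4.5}
$$

If the first case occurs for some $k<K$, then (i) holds. Otherwise $\vartheta_K<\vartheta_0-K\alpha\epsilon^2/34\le P_{\rm low}$. But $w^K\in\mathcal B$ would give $\vartheta_K\ge Q(p^K,w^K)=P(a^K,w^K)\ge P_{\rm low}$. So $w^K\notin\mathcal B$, and Lemma 4.1(c) gives (ii).

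For the last assertion, minimizing (2.1) over $z$ gives $M\le f_{\rm hi}-\rho h(b^k)$. ∎

**Remark 4.3.**

(i) *The printed iteration bounds imply (4.3).* The constant $\nu_0=\max\{1+\alpha L,\sqrt3\}$ of [6, Theorem 4.11] equals $\sqrt3$, so the bounds there read

$$
(1-\kappa\beta)^T\le\frac{\kappa(1-\alpha L_\vartheta)^2\epsilon^2}{96\,\omega_1(L^2+\tau^2)},\qquad
K\ge\frac{48(\vartheta_0-P_{\rm low})}{\alpha(1-\alpha L_\vartheta)\epsilon^2}.
$$

Here $\omega_1$ comes from [6, Assumption 4.10]:

$$
\vartheta_k-Q(p^k,b^k)\le\omega_1\qquad(0\le k\le K).
\tag{4.6}
$$

Under (4.6), strong concavity allows $r^2=2\omega_1/\kappa$. Since $H^2\le2(L^2+\tau^2)$, we get

$$
(1-\kappa\beta)^{2T}r^2\le(1-\kappa\beta)^Tr^2\le\frac{\epsilon^2}{24H^2}.
$$

The condition on $K$ is immediate. Thus Theorem 4.2 contains the printed theorem, apart from alternative (ii). With $r=\operatorname{diam}\mathcal B$, it needs neither (4.6) nor the saddle-point hypothesis [6, Assumption 4.1].

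(ii) *The error in the printed proof.* That proof begins with $\vartheta(a,w)\ge P(a,w)\ge P_{\rm low}$ and applies it at $w=w^K$, which need not lie in $\mathcal B$. In fact $\vartheta(a,w)\le P_{\rm hi}-\frac\tau2\operatorname{dist}(w,\mathcal B)^2$, so $\vartheta$ is always unbounded below.

(iii) *These bounds alone do not give the advertised rate.* Suppose $h\not\equiv0$. Since $P_{\rm low}\le f_{\rm hi}-\rho\max h$, the feasibility bound $(f_{\rm hi}-M)\epsilon$ is at least $\max h$. Also, if $w^0\in\mathcal B$ and $z^0=u^0$, then $\vartheta_0\ge f_{\rm low}$. The threshold for $K$ is then of order $\epsilon^{-4}$ when $\rho$ and $1/\alpha$ are of order $\epsilon^{-1}$.

To recover the rate claimed in [6, Remark 4.12], we derive feasibility from stationarity. Let $D=\operatorname{diam}\mathcal Y$, $M_f=\max\|\nabla_yf\|$ and $M_g=\max\|\nabla_yg\|$.

**Lemma 4.4.** *If $(a,b)\in\mathcal A\times\mathcal B$ and $R(a,b)\le1$, then $h(y,\lambda)$ and $h(z,\lambda)$ are both at most $M_g/\tau+D(M_f+1)/\rho$.*

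The proof is in Appendix A.

**Theorem 4.5.** *Let $\epsilon\in(0,1/2]$, and let $\rho,\kappa,\tau,1/\alpha,1/\beta$ be $\Theta(\epsilon^{-1})$ and satisfy (4.1). There are $T=\mathcal O(\log\epsilon^{-1})$ and $K_\epsilon=\mathcal O(\epsilon^{-3})$, independent of the starting point, with the following property. On every run, either the anchor diverges geometrically, or some $k<K_\epsilon$ satisfies*

$$
R_{k+1}\le\epsilon,\qquad h(b^{k+1})=\mathcal O(\epsilon).
$$

Such parameters exist: take $\rho=\kappa=1/\epsilon$, $\tau=L+\kappa$, $\beta=1/(2H)$ and $\alpha=1/(2L_\vartheta)$. After rescaling $\epsilon$ by a constant, a nondivergent run finds an $\epsilon$-KKT solution in $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$ gradient steps.

*Proof.* Since $\kappa\beta=\Theta(1)$, the contraction (4.4) gives $He_k\le\epsilon/4$ for all $k$ with $T=\mathcal O(\log\epsilon^{-1})$. So (4.5) holds for all $k$, both as written and with $1$ in place of $\epsilon$.

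Suppose that the anchor does not diverge geometrically. By the proof of Theorem 4.2, there is a first index $n$ with $d_n\le3\epsilon/5$. Then $R_{n+1}\le\epsilon$, and Lemma 4.4 gives $h(b^{n+1})=\mathcal O(\epsilon)$. It remains to bound $n$.

Let $m\le n$ be the first index with $d_m\le3/5$, and let $j\in\{m,n\}$. Since $R_{j+1}\le1$, Lemma 4.4 and (2.1) give $|P(a^{j+1},b^{j+1})|=\mathcal O(1)$. The function $P$ is $\mathcal O(\epsilon^{-1})$-Lipschitz, and

$$
\|(a^j,b_*^j)-(a^{j+1},b^{j+1})\|\le\alpha d_j+e_j=\mathcal O(\epsilon),\qquad
\|b_*^j-w^j\|\le e_j+d_j/\tau=\mathcal O(\epsilon).
$$

Therefore $|\vartheta_j|=|Q(p^j,b_*^j)|=\mathcal O(1)$. Summing (4.5) over $k<m$ with tolerance $1$, and over $m\le k<n$ with tolerance $\epsilon$, gives

$$
\frac{\alpha m}{34}\le P_{\rm hi}-\vartheta_m=\mathcal O(\epsilon^{-1}),\qquad
\frac{\alpha\epsilon^2(n-m)}{34}\le\vartheta_m-\vartheta_n=\mathcal O(1).
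$$

Hence $m=\mathcal O(\epsilon^{-2})$ and $n=\mathcal O(\epsilon^{-3})$. ∎

### 4.2. Nesterov accelerated extension

The accelerated method of [6] adds momentum $(1-\sqrt{\kappa\beta})/(1+\sqrt{\kappa\beta})$ to Step 1. It evaluates gradients outside $\mathcal B$, so here we assume that $\nabla_bP(a,\cdot)$ is $L$-Lipschitz on the whole space.

We use the standard rate [1, Theorem 10.42]. Let $\varphi$ be $\kappa$-strongly convex with a $\beta^{-1}$-Lipschitz gradient, and let $b_*$ minimize it on $\mathcal B$. Then $T$ accelerated projected steps from $b\in\mathcal B$ leave an objective gap of at most

$$
(1-\sqrt{\kappa\beta})^T\Big(\varphi(b)-\varphi(b_*)+\frac\kappa2\|b-b_*\|^2\Big).
$$

**Corollary 4.6.** *Under (4.6), Theorem 4.2 holds for the accelerated method when the condition on $T$ is replaced by $(1-\sqrt{\kappa\beta})^T\le\kappa\epsilon^2/(64\omega_1H^2)$.*

*Proof.* Take $\varphi=-Q(p^k,\cdot)$. The rate and strong convexity give $e_k^2\le(4\omega_1/\kappa)(1-\sqrt{\kappa\beta})^T$, so $He_k\le\epsilon/4$. The proof of Theorem 4.2 uses nothing else about Step 1 beyond $b^{k+1}\in\mathcal B$. ∎

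The bounds printed in [6, Theorem 4.16] imply these conditions, with $160$ in place of $64$ and $80$ in place of $34$.

## 5. A counterexample

We use [6, Example 6.1]:

$$
\mathcal X=\mathcal Y=\Lambda=[0,1],\qquad f=y^2+\lambda(x+y-1),\qquad g(z,\lambda)=\tfrac12z^2+\lambda z .
$$

Assumption 2.1 holds. So does [6, Assumption 4.1], because $(0,0)$ is a saddle point of $g$.

**Proposition 5.1.** *Let $\rho\ge5$, let the parameters satisfy (4.1), and let $T\ge1$. Start Algorithm 4.1 with $y^0=u^0=1$ and all other coordinates in $[0,1]$. Then (4.6) holds with $\omega_1$ independent of $K$ and $T$, but*

$$
R_k\ge1\quad\text{and}\quad h(b^k)\ge\tfrac1{18}\qquad\text{for all }k.
$$

*The first inequality holds already for the $y$-block of the residual. Hence [6, Theorem 4.11] fails for every $\epsilon<1$, and no iterate is an $\epsilon$-KKT solution for $\epsilon<1/18$.*

*Proof.* The Hessian of $g$ has norm $(1+\sqrt5)/2$, so $\tau>2\rho L_g>3\rho$. On $\mathcal A\times\mathcal B$,

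$$
-2\rho\ \le\ \partial_yP=-(\rho-2)y-(\rho-1)\lambda\ \le\ -(\rho-2)y .
$$

Since $u^{k+1}=u^k+\alpha\tau(u^k-y^{k+1})$ and $y^{k+1}\le1$, induction gives $u^k\ge1$. Therefore $u^k+\partial_yP/\tau\ge1/3$.

By (4.4), each inner step replaces $y$ by the projection of a convex combination of $y$ and $u^k+\partial_yP/\tau$. So $y^k\ge1/3$ for all $k$. It follows that $h(b^k)=\frac12(y^k)^2+\lambda^ky^k\ge1/18$. The $y$-block of the residual equals

$$
\min\{\tau y^k,\ |\partial_yP(a^k,b^k)|\}\ge(\rho-2)/3\ge1 .
$$

Condition (4.6) is verified in Appendix A. ∎

**Remark 5.2.**

(i) The example also refutes the accelerated result [6, Theorem 4.16]. Take $\epsilon<3/4$, and fix $K$ as prescribed there. The anchors $w^0,\dots,w^K$ are bounded independently of $T$, so (4.6) holds with $\omega_1$ independent of $T$. For the prescribed $T$ and $k<K$, we have $e_k\le\epsilon/(4H)<1/12$. Still $u^k\ge1$, so (4.2) gives $y_*^k\ge1/3$ and hence $y^{k+1}\ge1/4$. The $y$-block of the residual is thus at least $3/4$.

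(ii) Changing the update rules cannot give an unconditional bound that is polynomial in the dimension and $1/\epsilon$. With $g=0$ and $\Lambda=\{0\}$, problem (1.1) includes every $\bar f:[0,1]^N\times[0,1]^N\to[-1,1]$ for which $\bar f$ and $\nabla\bar f$ are $1$-Lipschitz. For this class, [2, Theorem 6.1] shows that finding a stationary point to a suitable inverse-polynomial accuracy requires $2^{N^{\Omega(1)}}$ value and gradient queries. None of our proofs uses this result.

## 6. Conclusions

The complexity analysis of PG-MAD reduces to a contraction and the three one-step estimates of Lemma 4.1. On nondivergent runs they give the iteration bounds of [6], and with Lemma 4.4 they give the rate $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$. The unconditional statement is false. Nondivergence is a substantial restriction, since an anchor that leaves $\mathcal Y\times\Lambda$ never returns, and we do not claim that typical runs satisfy it.

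## Appendix A. Proofs of the auxiliary results

*Proof of Lemma 4.4.* Write $\xi=\nabla_yf(x,y,\lambda)$, $\gamma=\nabla_yg(y,\lambda)$ and $y^+=\Pi_{\mathcal Y}(y+(\xi-\rho\gamma)/\tau)$. By hypothesis, $\tau\|y-y^+\|\le1$. Let $y^\circ$ minimize $g(\cdot,\lambda)$ on $\mathcal Y$. The projection inequality gives

$$
\rho\langle\gamma,y^+-y^\circ\rangle\le\langle\xi+\tau(y-y^+),\,y^+-y^\circ\rangle\le(M_f+1)D .
$$

By convexity,

$$
h(y,\lambda)\le\langle\gamma,y-y^+\rangle+\langle\gamma,y^+-y^\circ\rangle\le\frac{M_g}\tau+\frac{D(M_f+1)}\rho .
$$

For $z$, repeat the argument with $\xi=0$ and with $1/\alpha\ge\tau$ in place of $\tau$. ∎

*Verification of (4.6) in Proposition 5.1.* Inside the projection in (4.4), every term except the anchor term is uniformly bounded. Moreover, $w_i^{k-1}=(w_i^k+\alpha\tau b_i^k)/(1+\alpha\tau)$ for each coordinate $i\in\{1,2\}$. So there is $W\ge1$, independent of $k$ and $T$, such that for $k\ge1$

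$$
w_i^k>W\ \Longrightarrow\ b_i^k=1,\qquad w_i^k<-W\ \Longrightarrow\ b_i^k=0 .
$$

In both cases $b_i^k$ is the point of $[0,1]$ nearest to $w_i^k$. In all remaining cases, including $k=0$, we have $|w_i^k|\le W$. Hence, for every $b\in\mathcal B$,

$$
(b_i^k-w_i^k)^2-(b_i-w_i^k)^2\le(W+1)^2 .
$$

Summing over $i$ gives $Q(p^k,b)-Q(p^k,b^k)\le P_{\rm hi}-P_{\rm low}+\tau(W+1)^2=:\omega_1$. ∎
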